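\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=33mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hc}{H(\mathrm{curl},\Omega)}
\newcommand{\Hco}{H_0(\mathrm{curl},\Omega)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal synthesis for Maxwell's equations]{A short proof of the optimal synthesis for a Maxwell boundary control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bucci and Eller studied the boundary control of Maxwell's equations with a cost that weighs the final energy. The domain is bounded and of class $C^{1,1}$, the coefficients are time-independent, permittivity and permeability are Lipschitz, and the controls lie in $L^2(0,T;H^{1/2}_{\tan})$. They obtained a feedback law, and showed that the optimal cost operator is a limit of solutions to the Riccati equation with bounded gain and regularized terminal value. We give a short, self-contained proof of their theorem. The boundary regularity on which it depends is derived from two one-dimensional energy identities, without para-differential calculus. The rest is read off from one formula involving the controllability Gramian, without appeal to Riccati theory. The same formula shows that, for any bounded non-negative conductivity, the optimal cost operator is invertible and its gain is unbounded.
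\end{abstract}

\maketitle

\section{Introduction and main result}

Let $\Omega\subset\R^3$ be a bounded domain whose boundary $\Gamma$ is of class $C^{1,1}$, with outer unit normal $\nu$, and let $0\le s<T$. An electromagnetic field $y=(e,h)$ is driven from the boundary according to
\begin{equation}\label{e:maxwell}
\begin{cases}
\ve e_t-\nabla\times h+\sigma e=0,\qquad \mu h_t+\nabla\times e=0 & \text{in }(s,T)\times\Omega,\\
\nu\times h=g & \text{on }(s,T)\times\Gamma,\\
y(s)=y_0 & \text{in }\Omega.
\end{cases}
\end{equation}
The coefficients are real symmetric $3\times3$ matrices depending on $x$ only. We assume that $\ve,\mu\in W^{1,\infty}(\Omega)$ are uniformly positive definite, and that $\sigma\in L^\infty(\Omega)$ is non-negative. With $a=\operatorname{diag}(\ve,\mu)$, the state and control spaces are
\[
Y=L^2(\Omega,\C^6),\quad (y,z)_Y=(ay,z)_{L^2(\Omega)},\qquad U=H^{1/2}_{\tan}(\Gamma).
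\]
Here $U$ consists of the tangential fields in $H^{1/2}(\Gamma,\C^3)$, and it may carry any inner product that induces its usual topology. For a fixed $\alpha>0$ the cost is
\begin{equation}\label{e:cost}
J_s(g)=\alpha\int_s^T\|g(t)\|_U^2\,dt+\|y(T)\|_Y^2 .
\end{equation}

This problem was solved by Bucci and Eller \cite{BE}, to whom we refer for the literature on the control of Maxwell's equations. It has two difficulties. First, the boundary condition violates the Kreiss--Sakamoto condition, so it is not evident that the state has finite energy. In \cite{BE} this fact is taken from Eller's theory of conservative boundary conditions \cite{E12}, which uses para-differential calculus; see also \cite{E08}, and \cite{Mi} for second-order equations. Second, the terminal weight is not smoothing. Here \cite{BE} follows Lasiecka and Triggiani \cite[Ch.~9]{LT}. It takes from that book the transition properties of the optimal pair and the solvability of the regularized Riccati equations. It then proves the continuity of the evolution map in the initial time and passes to the limit in the regularized optimal pairs.

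We treat both difficulties directly. The only results we quote are the basic properties of $\Hc$ and of $C_0$-groups, recalled in Section~\ref{ss:operators}.

For the first difficulty we prove a stationary trace inequality that is uniform in the time frequency $\tau$ (Lemma~\ref{l:trace}). We claim no novelty for the resulting regularity, which is contained in \cite{E12}. Separating the tangential frequencies below $|\tau|$ and using a symmetrizer there is also a familiar strategy, going back to Kreiss \cite{K}. The simplification is that our symmetrizer is just the inverse of a bounded positive operator on $L^2(\R^2)$. No symbolic calculus is then needed, and the only commutators are those of a Friedrichs mollifier with a Lipschitz function. The passage to the time domain by a cutoff and Plancherel's theorem is a known device; see \cite{BZ} for observability and \cite{PSV} for frequency criteria of admissibility.

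For the second difficulty we note that the free dynamics is a group, whatever the conductivity, and we express everything through the Gramian. The formula we use is classical in finite dimensions. It is the case without running state cost of Flandoli's dual Riccati method \cite{F}, and it appears for $\sigma=0$ in \cite[Section~5]{BE} as a supplement to the main theorem. Here it is the starting point. The idea of regularizing the terminal weight comes from \cite[\S\,9.5.2]{LT} and \cite[Section~4]{BE}.

\subsection{Main result}
As in \cite{BE}, the state is the mild solution of $y'=Ay+Bg$, the abstract form of \eqref{e:maxwell}. The operators $A$ and $B$ are defined in Section~\ref{ss:operators}.

\begin{problem}\label{pb}
For $s\in[0,T)$ and $y_0\in Y$, find the minimum of $J_s$ on $L^2(s,T;U)$.
\end{problem}

\begin{theorem}[{Bucci and Eller \cite[Theorem~1.2]{BE}}]\label{t:main}
Under the assumptions above, the following holds for every $s\in[0,T)$ and $y_0\in Y$.
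\begin{enumerate}
\item[\bf S1.] Problem~\ref{pb} has exactly one minimizer $\hat g\in L^2(s,T;U)$, and the corresponding state $\hat y$ lies in $C([s,T],Y)$.

\item[\bf S2.] The maps $\Phi(t,s)\colon y_0\mapsto\hat y(t)$ belong to $\cL(Y)$, and
\[
\Phi(t,t)=I,\qquad \Phi(t,s)=\Phi(t,r)\Phi(r,s)\quad (s\le r\le t\le T).
\]

\item[\bf S3.] The operators $P(t)=e^{(T-t)A^*}\Phi(T,t)\in\cL(Y)$ are self-adjoint, non-negative and strongly continuous in $t\in[0,T]$. Moreover $J_s(\hat g)=(P(s)y_0,y_0)_Y$.

\item[\bf S4.] For almost every $t\in(s,T)$,
\[
\hat g(t)=-\alpha^{-1}B^*P(t)\hat y(t),
\]
where $B^*$ is extended as in \eqref{e:lebesgue}.

\item[\bf S5.] We have $P(T)=I$, and $P$ solves the Riccati equation
\begin{equation}\label{e:RE}
\frac{d}{dt}(Pv,z)_Y+(Pv,Az)_Y+(Av,Pz)_Y-\frac1\alpha(B^*Pv,B^*Pz)_U=0,
\quad v,z\in\cD(A),
\end{equation}
in the following generalized sense. There are self-adjoint, non-negative, strongly continuous $P_n\colon[0,T]\to\cL(Y)$ such that
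\begin{itemize}
\item $P_n$ satisfies \eqref{e:RE} on $[0,T]$, and $B^*P_n(t)\in\cL(Y,U)$ for all $t\in[0,T]$;
\item $P_n(\cdot)z\to P(\cdot)z$ in $C([0,T],Y)$ for each $z\in Y$. In particular $P_n(T)\to I$ strongly.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{remark}
The wording differs from the printed statement in \cite{BE} at two places, and in both it agrees with the argument given there. The factor $\alpha^{-1}$ is absent from that statement but present in \cite[(3.10)]{BE}; it disappears if $\alpha$ is absorbed in the inner product of $U$. Also, the $P_n$ have regularized terminal values, as in \cite[Section~4]{BE}. This cannot be avoided, since $P_n(T)=I$ would make the gain $B^*P_n(T)=B^*$ unbounded. In fact, the gain $B^*P(t)$ of the limit is unbounded for every $t$; see Proposition~\ref{p:iso}.
\end{remark}

\subsection{Outline of the paper}
Section~\ref{s:wp} contains the trace inequality and the well-posedness of \eqref{e:maxwell}. Statements S1--S4 are proved in Section~\ref{s:ocp}, and S5 in Section~\ref{s:approx}. Section~\ref{s:iso} records the invertibility of $P(t)$.

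\section{Well-posedness of the controlled system}\label{s:wp}

\subsection{The dynamics and control operators}\label{ss:operators}
We use three facts, valid in any bounded Lipschitz domain \cite[Ch.~I, Theorems~2.10--2.12]{GR}. Fields smooth on $\overline\Omega$ are dense in $\Hc$. The trace $v\mapsto\nu\times v$ extends to a bounded map from $\Hc$ to $H^{-1/2}(\Gamma,\C^3)$. Its kernel $\Hco$ is the closure of $C_c^\infty(\Omega,\C^3)$.

For $\xi\in\R^3$ and $u=(u_1,u_2)\in\C^3\times\C^3$ put
\[
m(\xi)u=(-\xi\times u_2,\ \xi\times u_1),\qquad\text{so that}\qquad
m(\partial)u=(-\nabla\times u_2,\ \nabla\times u_1).
\]
The matrix $m(\xi)$ is real symmetric, linear in $\xi$, and of norm at most $|\xi|$.

By the third fact, the curl on $\Hc$ and the curl on $\Hco$ are adjoint to each other. Hence $a^{-1}m(\partial)$, with domain $\cD(A)=\Hc\times\Hco$, is skew-adjoint in $Y$. On this domain define $A$ by the first of the formulas
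\[
aAz=-m(\partial)z-(\sigma z_1,0),\qquad aA^*z=m(\partial)z-(\sigma z_1,0).
\]
Then $A$ is a bounded non-positive perturbation of a skew-adjoint operator. So $\cD(A^*)=\cD(A)$, and the second formula holds. By Stone's theorem and the bounded perturbation theorem \cite{EN}, $A$ generates a $C_0$-\emph{group} $e^{tA}$, which is contractive for $t\ge0$.

Define $B^*\in\cL(\cD(A),U)$, and by duality $B\in\cL(U,[\cD(A)]')$, through
\[
(g,B^*z)_U=\int_\Gamma g\cdot\overline{z_1}\,dS=\int_\Gamma(\nu\times g)\cdot\overline{(\nu\times z_1)}\,dS,
\qquad g\in U .
\]
The last integral is the pairing of $H^{1/2}$ with $H^{-1/2}$. Since $\nu$ is Lipschitz, it makes sense and gives
\begin{equation}\label{e:B}
\|B^*z\|_U\le C\,\|m(\nu)z\|_{H^{-1/2}(\Gamma)} .
\end{equation}
By Green's formula, $B$ is the control operator of \cite[(2.7)]{BE}, and the weak form of \eqref{e:maxwell} is
\[
\frac{d}{dt}(y,z)_Y=(y,A^*z)_Y+(g,B^*z)_U,\qquad z\in\cD(A).
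\]
This is the equation $y'=Ay+Bg$ in $[\cD(A)]'$, a space to which the group extends. Its unique solution is the mild one,
\begin{equation}\label{e:mild}
y(t)=e^{(t-s)A}y_0+\int_s^te^{(t-r)A}Bg(r)\,dr .
\end{equation}
We have to show that it is continuous with values in $Y$.

\subsection{A trace inequality uniform in the frequency}

\begin{lemma}\label{l:trace}
There is a constant $C$ such that, for all real $\tau\ne0$ and all $u\in\Hc^2$,
\[
\|m(\nu)u\|_{H^{-1/2}(\Gamma)}\le C\big(\|u\|_{L^2(\Omega)}+\|f\|_{L^2(\Omega)}\big),
\qquad f:=i\tau au+m(\partial)u .
\]
\end{lemma}

\begin{proof}
Constants below do not depend on $\tau$ or $u$. Fix $\kappa>0$ with $a\ge2\kappa I$.

\smallskip\noindent{\bf a.} \emph{Reduction to a half-space.}
By density we may take $u$ smooth on $\overline\Omega$. Multiplying $u$ by a smooth function $\zeta$ replaces $f$ by $\zeta f+m(\nabla\zeta)u$. By a partition of unity we may therefore assume that $u$ is supported in a small patch where, in rotated coordinates, $\Omega=\{x_3>\phi(x')\}$ with $\phi\in C^{1,1}(\R^2)$ compactly supported. The rotation preserves the three properties of $m$ noted above, and we use no others.

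Pass to the variables $x'$ and $r=x_3-\phi(x')$. Extend $a$ from a closed box containing the support of $u$ by composing with the nearest-point projection onto the box. The extension is symmetric, bounded, Lipschitz, and at least $2\kappa I$.

Regard $u$ and $f$ as compactly supported functions of $r\ge0$ with values in $H=L^2(\R^2,\C^6)$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $H$, and $\|\cdot\|_\ell$ for the norm of $H^\ell(\R^2)$. The equation becomes
\begin{equation}\label{e:ode}
w'+iDu+i\tau au=f,\qquad w=Nu,\quad N(x')=m(-\nabla\phi(x'),1),
\end{equation}
where $w'=\partial_rw$ and $D$ is the Fourier multiplier with symbol $m(\xi,0)$, $\xi\in\R^2$. The matrix $N$ is symmetric, bounded and Lipschitz, and $N\,dx'=-m(\nu)\,dS$ on the boundary. Thus it suffices to prove
\begin{equation}\label{e:goal}
\|w(0)\|_{-1/2}^2\le C\int_0^\infty\big(\|u\|^2+\|f\|^2\big)\,dr .
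\end{equation}

Choose $\chi\in C_c^\infty(\R^2)$ supported in $\{|\xi|\le\kappa\}$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $\Theta$ be the multiplier with symbol $\chi(\xi/\tau)$. For $v\in H$ and any bounded Lipschitz matrix $b(x')$,
\begin{equation}\label{e:mollifier}
|\tau|\,\|(I-\Theta)v\|_{-1}\le C\|v\|,\qquad
|\tau|\,\|[b,\Theta]v\|\le C\operatorname{Lip}(b)\|v\| .
\end{equation}
The first bound follows from $|\tau|\,|1-\chi(\xi/\tau)|\le C|\xi|$. For the second, $\Theta$ is convolution with $\tau^2k(\tau x')$ for a Schwartz function $k$. So $|[b,\Theta]v|$ is at most the convolution of $|v|$ with $\operatorname{Lip}(b)|x'|\tau^2|k(\tau x')|$, whose integral is $C\operatorname{Lip}(b)/|\tau|$.

We split $w=w_0+w_1$, where $w_0=\Theta w$ and $w_1=(I-\Theta)w$.

\smallskip\noindent{\bf b.} \emph{High frequencies.}
By \eqref{e:ode} and the first bound in \eqref{e:mollifier},
\[
\|w_1'\|_{-1}=\|(I-\Theta)(f-iDu-i\tau au)\|_{-1}\le C(\|u\|+\|f\|).
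\]
Integrating the derivative of $\|w_1\|^2_{-1/2}$, we obtain
\[
\|w_1(0)\|_{-1/2}^2\le2\int_0^\infty\|w_1'\|_{-1}\|w_1\|\,dr\le C\int_0^\infty\big(\|u\|^2+\|f\|^2\big)\,dr .
\]

\smallskip\noindent{\bf c.} \emph{Low frequencies.}
Let $\Pi$ be the projection onto the frequencies $|\xi|\le\kappa|\tau|$, and set
\[
M(r)=a(\cdot,r)+\tau^{-1}D\Pi\in\cL(H).
\]
The second term is self-adjoint, independent of $r$, and of norm at most $\kappa$. Hence $M(r)$ is self-adjoint with $\kappa I\le M(r)\le CI$, and $r\mapsto M(r)^{-1}$ is Lipschitz in norm with constant $\kappa^{-2}\operatorname{Lip}(a)$. Since $\Theta D=D\Pi\Theta$, applying $\Theta$ to \eqref{e:ode} gives
\[
w_0'=-i\tau M\Theta u+F,\qquad F=\Theta f+i\tau[a,\Theta]u .
\]
By \eqref{e:mollifier}, $\|F\|\le C(\|u\|+\|f\|)$.

The function $q(r)=(M^{-1}w_0,w_0)$ is Lipschitz and vanishes for large $r$. Almost everywhere,
\[
|q'|\le C\|w_0\|^2+2\,|\Re(M^{-1}w_0',w_0)| .
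\]
Now $w_0=N\Theta u-[N,\Theta]u$, and $(\Theta u,N\Theta u)$ is real. Therefore
\begin{align*}
\Re(M^{-1}w_0',w_0)&=\Re(M^{-1}F,w_0)-\Re(i\tau\Theta u,w_0)\\
&=\Re(M^{-1}F,w_0)+\Re(i\tau\Theta u,[N,\Theta]u).
\end{align*}
The commutator absorbs the factor $\tau$ by \eqref{e:mollifier}, so $|q'|\le C(\|u\|^2+\|f\|^2)$. Thus
\[
\|w_0(0)\|^2\le Cq(0)\le C\int_0^\infty\big(\|u\|^2+\|f\|^2\big)\,dr .
\]
Together with step b, this proves \eqref{e:goal}.
\end{proof}

\subsection{Admissibility and the input-to-state map}

\begin{proposition}\label{p:wp}
The map $(\Psi p)(t)=B^*e^{(T-t)A^*}p$, defined for $p\in\cD(A)$, extends to $\Psi\in\cL(Y,L^2(0,T;U))$. For $y_0\in Y$ and $g\in L^2(s,T;U)$, the solution \eqref{e:mild} belongs to $C([s,T],Y)$ and satisfies
\begin{equation}\label{e:state}
e^{(T-t)A}y(t)=e^{(T-s)A}y_0+\Psi^*(\one_{(s,t)}g).
\end{equation}
\end{proposition}

\begin{proof}
Take $\theta\in C_c^\infty(\R)$ equal to $1$ on $[0,T]$. For $p\in\cD(A)$, the function $z(t)=\theta(t)e^{(T-t)A^*}p$ lies in $C_c(\R,\cD(A))\cap C^1(\R,Y)$ and solves
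\[
az'+m(\partial)z=f,\qquad f=(\sigma z_1,0)+\theta'ae^{(T-t)A^*}p .
\]
Both $z$ and $f$ have norm at most $C\|p\|_Y$ in $L^2(\R,Y)$. If $\cF$ is the Fourier transform in $t$, then \eqref{e:B} and Lemma~\ref{l:trace} give
\[
\|B^*\cF z(\tau)\|_U\le C\big(\|\cF z(\tau)\|_Y+\|\cF f(\tau)\|_Y\big),\qquad\tau\neq0 .
\]
By Plancherel's theorem, $\|B^*z\|_{L^2(\R,U)}\le C\|p\|_Y$. This is the first assertion.

Applying $e^{(T-t)A}$ to \eqref{e:mild} and pairing with $p\in\cD(A)$ yields \eqref{e:state}. Its right-hand side is continuous in $t$ with values in $Y$. Since $e^{tA}$ is a group, so is $y$.
\end{proof}

To read $\Psi p$ pointwise for every $p\in Y$, we use Weiss's Lebesgue extension \cite{W}. Let
\begin{equation}\label{e:G}
G_n=n\int_0^{1/n}e^{rA}\,dr,\qquad n\ge1 .
\end{equation}
These contractions commute with the group, and $G_n\to I$ and $G_n^*\to I$ strongly. From $A^*G_n^*=n(e^{A^*/n}-I)$ we get $G_n^*\in\cL(Y,\cD(A))$. We set
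\begin{equation}\label{e:lebesgue}
B^*z=\lim_{n\to\infty}B^*G_n^*z
\end{equation}
whenever the limit exists in $U$. On $\cD(A)$ this agrees with the earlier definition. For $1/n\le t\le T$ we have
\[
B^*G_n^*e^{(T-t)A^*}p=n\int_{t-1/n}^t(\Psi p)(r)\,dr,
\]
first for $p\in\cD(A)$ and then, by continuity, for $p\in Y$. Lebesgue's differentiation theorem gives
\begin{equation}\label{e:pointwise}
(\Psi p)(t)=B^*e^{(T-t)A^*}p\quad\text{for a.e. }t,\ \text{for each }p\in Y .
\end{equation}

\section{The optimal control problem}\label{s:ocp}

For $t\in[0,T]$ introduce the Gramian $W(t)$ and the operator $K(t)$,
\[
W(t)=\alpha^{-1}\Psi^*\one_{(t,T)}\Psi,\qquad K(t)=I+W(t).
\]
They are self-adjoint and strongly continuous in $t$, with $K(t)\ge I$ and $K(T)=I$. In particular $\|K(t)^{-1}\|\le1$. The identity
\begin{equation}\label{e:inverse}
X^{-1}-Z^{-1}=X^{-1}(Z-X)Z^{-1}
\end{equation}
shows that inversion preserves strong convergence among bounded operators that are $\ge I$. So $K(t)^{-1}$ is strongly continuous as well.

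\subsection{The optimal pair: proof of S1}
Given $s$ and $y_0$, define
\[
p=K(s)^{-1}e^{(T-s)A}y_0,\qquad \hat g=-\alpha^{-1}\Psi p\quad\text{on }(s,T).
\]
By \eqref{e:state}, the state $\hat y\in C([s,T],Y)$ produced by $\hat g$ satisfies
\begin{equation}\label{e:key}
e^{(T-t)A}\hat y(t)=K(s)p-\alpha^{-1}\Psi^*\one_{(s,t)}\Psi p=K(t)p .
\end{equation}
In particular $\hat y(T)=p$. For an arbitrary control $g$ with state $y$, pair \eqref{e:state} at $t=T$ with $p$. This gives
\[
\alpha(g,\hat g)_{L^2(s,T;U)}+(y(T),p)_Y=(K(s)p,p)_Y .
\]
The choice $g=\hat g$ shows that $J_s(\hat g)=(K(s)p,p)_Y$. Expanding the squares, we find
\[
\alpha\|g-\hat g\|^2_{L^2(s,T;U)}+\|y(T)-p\|_Y^2=J_s(g)-2J_s(\hat g)+J_s(\hat g)=J_s(g)-J_s(\hat g).
\]
Hence $\hat g$ is the unique minimizer.

\subsection{Evolution map, cost operator and feedback: proof of S2--S4}
Formula \eqref{e:key} says that
\[
\Phi(t,s)=e^{(t-T)A}K(t)K(s)^{-1}e^{(T-s)A},
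\]
and S2 follows by cancellation. Taking $T$ as the final time, we obtain
\begin{equation}\label{e:P}
P(t)=e^{(T-t)A^*}\Phi(T,t)=e^{(T-t)A^*}K(t)^{-1}e^{(T-t)A}.
\end{equation}
This operator is self-adjoint, non-negative and strongly continuous, and $P(T)=I$. Also $(P(s)y_0,y_0)_Y=(p,K(s)p)_Y=J_s(\hat g)$, which proves S3.

Finally, \eqref{e:key} and \eqref{e:P} give $P(t)\hat y(t)=e^{(T-t)A^*}p$. By \eqref{e:pointwise},
\[
B^*P(t)\hat y(t)=(\Psi p)(t)=-\alpha\hat g(t)\quad\text{for a.e. }t\in(s,T),
\]
which is S4. \qed

\section{Approximation by solutions of the Riccati equation}\label{s:approx}

To prove S5 we insert the operators \eqref{e:G} in \eqref{e:P}. Put
\[
E_n(t)=G_ne^{(T-t)A},\qquad K_n(t)=I+G_nW(t)G_n^*,\qquad P_n(t)=E_n(t)^*K_n(t)^{-1}E_n(t).
\]
As before, $K_n\ge I$, and $P_n$ is self-adjoint, non-negative and strongly continuous. Its terminal value is $P_n(T)=G_n^*G_n$.

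\smallskip\noindent{\bf a.} \emph{The gain.}
The operator $E_n(t)^*$ maps $Y$ into $\cD(A)$, and
\[
\beta_n(t):=B^*E_n(t)^*=(B^*G_n^*)e^{(T-t)A^*},\qquad\text{where }B^*G_n^*\in\cL(Y,U).
\]
Thus $\beta_n$ and $\beta_n^*$ are bounded and strongly continuous, and
\[
B^*P_n(t)=\beta_n(t)K_n(t)^{-1}E_n(t)\in\cL(Y,U).
\]

\smallskip\noindent{\bf b.} \emph{The equation.}
Since $(\Psi G_n^*z)(r)=\beta_n(r)z$, we have
\[
K_n(t)z=z+\alpha^{-1}\int_t^T\beta_n(r)^*\beta_n(r)z\,dr,\qquad z\in Y .
\]
By \eqref{e:inverse}, $K_n^{-1}$ is strongly differentiable, with derivative $\alpha^{-1}K_n^{-1}\beta_n^*\beta_nK_n^{-1}$. For $v\in\cD(A)$ we have $(E_nv)'=-E_nAv$. The product rule, applied to $(P_nv,z)_Y=(K_n^{-1}E_nv,E_nz)_Y$ with $v,z\in\cD(A)$, gives
\[
\frac{d}{dt}(P_nv,z)_Y=-(Av,P_nz)_Y-(P_nv,Az)_Y+\alpha^{-1}(\beta_nK_n^{-1}E_nv,\beta_nK_n^{-1}E_nz)_U .
\]
In view of step a, this is \eqref{e:RE}.

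\smallskip\noindent{\bf c.} \emph{The limit.}
Let $n_j\to\infty$ and $t_j\to t$ in $[0,T]$. Products of bounded, strongly convergent sequences converge strongly. Hence $K_{n_j}(t_j)\to K(t)$ strongly, and by \eqref{e:inverse} the inverses converge too. It follows that $P_{n_j}(t_j)z\to P(t)z$ for each $z\in Y$. Since $P(\cdot)z$ is continuous and $[0,T]$ is compact, $P_n(\cdot)z\to P(\cdot)z$ uniformly. This completes the proof of Theorem~\ref{t:main}. \qed

\section{Invertibility of the optimal cost operator}\label{s:iso}

The first assertion below is proved for $\sigma=0$ in \cite[Proposition~5.1]{BE}. The second explains why S5 is stated in a generalized sense.

\begin{proposition}\label{p:iso}
Under the assumptions of Theorem~\ref{t:main}, $P(t)$ is an isomorphism of $Y$ for each $t\in[0,T]$, with
\[
P(t)^{-1}=e^{(t-T)A}K(t)e^{(t-T)A^*}.
\]
The gain $B^*P(t)$ is defined on the dense subspace $P(t)^{-1}\cD(A)$, and it is not bounded there in the norm of $Y$.
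\end{proposition}

\begin{proof}
The inverse is read off from \eqref{e:P}. It remains to see that $B^*$ is not bounded on $\cD(A)$ in the norm of $Y$. Take $g\in U\setminus\{0\}$ and $v\in H^1(\Omega,\C^3)$ with trace $g$, and set
\[
z_j=\big((1-j\operatorname{dist}(\cdot,\Gamma))_+\,v,\ 0\big)\in\cD(A).
\]
Then $z_j\to0$ in $Y$, whereas $(g,B^*z_j)_U=\|g\|^2_{L^2(\Gamma)}>0$ for all $j$.
\end{proof}

\end{document}
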